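# What Choice Is Worth: An Axiomatic Characterization of the Option Premium without IIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy bonus in reinforcement learning (RL) can be read as the premium an agent places on being able to choose. Its axiomatic justification rests on independence of irrelevant alternatives (IIA), which is inappropriate when actions have overlapping consequences. We determine the premium without IIA and for arbitrary overlap. Suppose an agent ranks decision problems by the plans they offer, is dynamically consistent and monotone, and gains nothing from an extra coin flip. We prove that it must then value every problem at the maximum of expected reward plus a constant times the Shannon mutual information between plan and consequence. No regularizer, distribution over plans, or continuity in the menu is assumed. A consistency axiom on behavior then determines the distribution of consequences. The result gives softmax and the soft Bellman equation when consequences identify actions, nested logit when they do so only sometimes, and the empowerment Bellman equation in general. We also show that the characterization is stable, extend it to continuous spaces, and identify exactly when softmax is correct.

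## 1 Introduction

The soft Bellman equation values a state above the best action available there. Pitis (2026) interprets the excess as an *option premium* and derives its entropy form from two IIA axioms, one on the policy and one on the value. He notes that this leaves the reader asking why those axioms should hold. He also notes that they fail for duplicated or correlated actions, that they require at least three actions, and that a continuous version would need a reference measure.

Correlated actions are common: different torques produce nearly the same motion, and different sentences have the same meaning. We therefore ask what the ability to choose is worth when nothing is assumed about how actions relate to one another.

The answer is unique up to one number. Pitis applies expected utility and dynamic consistency to individual deterministic plans. We apply them to *menus* of plans. Together with monotonicity and a standard convexity axiom, they force

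$$V=\max_\pi\Big[\sum_a\pi_aq_a+\tau\,I(A;Y)\Big],$$

where $A\sim\pi$ is the chosen plan, $q_a$ its expected reward, $Y$ its consequence, and $\tau\ge0$. With zero rewards this is a multiple of channel capacity, known in RL as empowerment (Klyubin et al., 2005). When $Y$ identifies $A$, the information term is the entropy bonus.

**Contributions.**

1. A representation theorem for all finite decision problems (Theorem 3.1). It derives both IIA axioms where actions are distinguishable and gives the unique replacement elsewhere. To our knowledge it is the first axiomatic derivation of the Bellman equation proposed by Leibfried et al. (2019).
2. A version that replaces dynamic consistency by separability of unrelated problems (Theorem 3.4). Shannon information is still forced, and the only new freedom is averaging over $\tau$.
3. Consequences for RL: an exact criterion for softmax, an extension to continuous actions and consequences, and an error bound independent of problem size (Propositions 4.1–4.3).

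## 2 Plans, Consequences, and the Entropy Bonus

Two examples show the limits of a premium that counts actions. All rewards are zero and the temperature is $\tau=1/\beta$.

A choice between going left and going right has soft value $\tau\log2$. Add a third action that flips a coin to decide between them. The soft value rises to $\tau\log3$, although the new action only hands the decision to chance.

Now suppose nature offers the left–right choice with probability $p\in(0,1)$ and otherwise ends the episode. Backward induction gives $p\tau\log2$. But the agent has exactly two plans, and the same formula applied to them gives $\tau\log2$, however small $p$ is. The value depends on whether the problem is written in one stage or two.

Thus overlap arises even when all actions are distinct, because chance makes distinct *plans* share consequences. A valuation that agrees with its own backward induction must price this overlap. We show that there is only one way to do so.

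## 3 From Preferences to the Empowerment Bellman Equation

### 3.1 Preferences over menus

An **option** is a pair $(q,P)$ consisting of an expected total reward $q\in\mathbb R$ and the law $P$ of a consequence in a finite set $\Omega$. A **menu** $M=\{(q_a,P_a)\}$ is a nonempty finite set of options on a common $\Omega$. Every finite $\Omega$ is allowed. A **copy** of a menu is obtained by renaming consequences one-to-one, or by adding or deleting consequences that no option can produce.

A **pure choice** is a menu $\langle q_1,\dots,q_k\rangle=\{(q_a,\delta_a)\}$. We write $0_k$ for $k$ zeros. Three operations are needed.

- **Shifts.** For $v\in\mathbb R^\Omega$, the menu $M+v$ replaces $q_a$ by $q_a+\sum_\omega P_a(\omega)v(\omega)$.
- **Sequencing.** Given a menu $N_\omega$ for each $\omega\in\Omega$, the menu $M\circ N$ consists of all plans "take $a$ from $M$, and after $\omega$ take $b_\omega$ from $N_\omega$." Such a plan has reward $q_a+\sum_\omega P_a(\omega)q_{b_\omega}$ and produces $(\omega,\omega')$ with probability $P_a(\omega)P_{b_\omega}(\omega')$. We write $M^n$ for $n$ successive rounds of $M$.
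- **Lotteries.** For menus on the same $\Omega$, let $\lambda M+(1-\lambda)N=\{\lambda x+(1-\lambda)y:x\in M,\ y\in N\}$. Nature picks the menu, and then the agent picks from it.

The primitive is a preference $\succeq$ over menus.

**Axiom 1 (Expected utility).** The relation $\succeq$ is complete and transitive. One-option menus are ranked by $q$, and every menu is indifferent to some one-option menu.

Hence there is a unique number $V(M)$ with $M\sim\langle V(M)\rangle$, and $V$ represents $\succeq$.

**Axiom 2 (Dynamic consistency).** If $N_\omega\succeq N'_\omega$ for every $\omega$, then $M\circ N\succeq M\circ N'$.

**Axiom 3 (Neutrality and monotonicity).** (a) Copies are indifferent. (b) If for each $(q',P)\in M'$ there is $(q,P)\in M$ with $q\ge q'$, then $M\succeq M'$.

**Axiom 4 (No premium from chance).** If $M\succeq N$ are menus on the same $\Omega$, then $M\succeq\lambda M+(1-\lambda)N$ for all $\lambda\in[0,1]$.

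Axiom 3(b) includes the preference for flexibility of Kreps (1979). Axiom 4 is the aversion to contingent planning of Ergin and Sarver (2010), which weakens the menu Independence axiom of Dekel et al. (2001). It says that letting a coin pick between two menus cannot beat being handed the better one.

Replacing each $N_\omega$ by $\langle V(N_\omega)\rangle$ in Axiom 2 gives backward induction:

$$V(M\circ N)=V(M+v),\qquad v(\omega)=V(N_\omega).\tag{1}$$

Since $M+c$ is a copy of $\langle c\rangle\circ M$ for a constant $c$, we also have

$$V(M+c)=V(M)+c,\qquad V(M\circ N)=V(M)+V(N)\ \text{ if }N_\omega\equiv N.\tag{2}$$

### 3.2 One axiom for behavior

A **policy** $\pi$ on $M$ is a distribution over its options, and $\pi P=\sum_a\pi_aP_a$ is the resulting law of the consequence. A **choice rule** assigns to each menu a law $\rho_M$ of this form. We describe behavior by consequences because the split between duplicate actions is immaterial.

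**Axiom 5 (Consistent behavior).** (a) With $v$ as in (1), $\rho_{M\circ N}(\omega,\omega')=\rho_{M+v}(\omega)\,\rho_{N_\omega}(\omega')$. (b) The rule commutes with copying, and $\rho_{M'}=\rho_M$ whenever $M'\subseteq M$ and $M'\sim M$.

Part (a) says that planning ahead and deciding step by step give the same behavior. Part (b) says that options whose removal costs nothing do not affect what happens.

### 3.3 Main result

Let $H$ denote entropy and $D$ Kullback–Leibler divergence. Define

$$I(\pi)=H(\pi P)-\sum_a\pi_aH(P_a),\qquad W_\tau(M)=\max_\pi\,[\pi\cdot q+\tau I(\pi)].$$

We use standard facts about mutual information (Csiszár and Körner, 2011). It is concave in $\pi$ and convex in $(P_a)$. For $\tau>0$, a policy is a maximizer if and only if it is supported on the options that maximize $q_a+\tau D(P_a\Vert\pi P)$. Finally, $I(\pi)=\inf_\nu\sum_a\pi_aD(P_a\Vert\nu)$ over full-support laws $\nu$, so the minimax theorem gives

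$$W_\tau(M)=\inf_\nu\max_a\,[q_a+\tau D(P_a\Vert\nu)].\tag{3}$$

**Theorem 3.1 (Capacity Representation).**

**(i)** *A preference satisfies Axioms 1–4 if and only if it is represented by $V=W_\tau$ for some $\tau\in[0,\infty)$. Necessarily $\tau=V\langle0,0\rangle/\log2$.*

**(ii)** *If $\tau>0$, exactly one choice rule satisfies Axiom 5. It is $\rho_M=\pi P$, where $\pi$ is any maximizer in $W_\tau(M)$.*

The proof first values pure choices, and then bounds a general menu from both sides by problems built from them. The upper bound uses a Gumbel-max coupling, a finite version of the Poisson functional representation of Li and El Gamal (2018).

**Lemma 3.2 (Random ranking).** *Let $M$ be a menu on $\Omega$ and let $\nu$ have full support. There are a random ranking of $\Omega$ and random consequences $Y_a\sim P_a$ whose ranks $K_a$ satisfy*

$$\mathbb E[K_a\mid Y_a]\le1+P_a(Y_a)/\nu(Y_a).$$

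*Under Axioms 1, 3 and 4, if $u\in\mathbb R^{|\Omega|}$ satisfies $q_a\le\mathbb E\,u_{K_a}$ for all $a$, then $V(M)\le V\langle u\rangle$.*

*Proof.* Draw independent unit exponentials $E_\omega$. Rank consequences by increasing $E_\omega/\nu(\omega)$, and let $Y_a$ minimize $E_\omega/P_a(\omega)$. Then $Y_a\sim P_a$, and the minimum $T$ is a unit exponential independent of $Y_a$.

Given $Y_a=y$ and $T=t$, the variables $E_\omega-tP_a(\omega)$ for $\omega\ne y$ are unit exponentials. So $\omega$ is ranked ahead of $y$ with probability at most $t\,\nu(\omega)P_a(y)/\nu(y)$. Sum over $\omega$ and average over $t$ to get the rank bound.

The ranking and the list $(Y_a)$ together take finitely many values $z$, with probabilities $\lambda_z$. Let $N_z$ be the pure choice on $\Omega$ that pays $u_k$ for the consequence of rank $k$. Each $N_z$ is a copy of $\langle u\rangle$, so Axiom 4 and induction give $V(\sum_z\lambda_zN_z)\le V\langle u\rangle$. Choosing $Y_a$ from each $N_z$ shows that this lottery contains the option $(\mathbb E\,u_{K_a},P_a)$. Apply Axiom 3(b). ∎

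*Proof of Theorem 3.1.* We first verify that $W_\tau$ satisfies the axioms. Axioms 1 and 3 are immediate. Convexity of $I$ in $(P_a)$ gives

$$W_\tau(\lambda M+(1-\lambda)N)\le\lambda W_\tau(M)+(1-\lambda)W_\tau(N),$$

and hence Axiom 4.

For Axiom 2, take a random plan $(A,(B_\omega))$ in $M\circ N$ with consequence $(Y,Y')$. By the chain rule its objective is

$$\mathbb E q_A+\tau I(A;Y)+\sum_\omega\Pr(Y=\omega)\Big(\mathbb E[q_{B_\omega}\mid Y=\omega]+\tau I(B_\omega;Y'\mid Y=\omega)\Big).$$

Each bracket is at most $W_\tau(N_\omega)$, with equality when the $B_\omega$ are optimal and independent of $A$. Thus $W_\tau$ satisfies (1), and so Axiom 2.

If $\tau>0$, the objective is $\tau H(\pi P)$ plus a linear function of $\pi$. By strict concavity of $H$, all maximizers have the same $\pi P$. The optimal plan just constructed verifies Axiom 5(a). A maximizer for an equally valuable submenu is a maximizer for the whole menu, which verifies 5(b).

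The converse takes four steps.

**Step 1 (Pure choices).** This is the classical grouping argument (Shannon, 1948; cf. Bohnenblust, 1940). The function $h(k)=V\langle0_k\rangle$ is nondecreasing, and $h(kl)=h(k)+h(l)$ by (2). Comparing $k^n$ with consecutive powers of 2 gives $h(k)=\tau\log k$ for some $\tau\ge0$. If $\tau=0$, monotonicity gives $V\langle q\rangle=\max_aq_a$.

Suppose $\tau>0$ and $q_a=c+\tau\log k_a$ for positive integers $k_a$. Follow option $a$ of $\langle c,\dots,c\rangle$ by $\langle0_{k_a}\rangle$. The result is a pure choice among $\sum_ak_a$ options of reward $c$, so (1) gives

$$V\langle q\rangle=\tau\log\sum_ae^{q_a/\tau}.\tag{4}$$

For general $q$, round $e^{(q_a-c)/\tau}$ down and up, use monotonicity, and let $c\to-\infty$.

A menu whose laws have disjoint supports is a copy of a pure choice followed by one-option menus. By (1), it also has value (4).

**Step 2 (Lower bound).** If $\tau=0$, then $V\ge W_0$ by monotonicity. Otherwise fix a policy $\pi$ on $M$, with posteriors $\pi(a\mid\omega)=\pi_aP_a(\omega)/(\pi P)(\omega)$.

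After consequence $\omega$, offer the agent a pure choice $N_\omega$. It may *announce* any $a$ of positive posterior and receive $\tau\log\pi(a\mid\omega)$. If $(\pi P)(\omega)=0$, set $N_\omega=\langle0\rangle$. By (4) every $N_\omega$ has value zero, so $V(M\circ N)=V(M)$.

Let $S\subseteq M\circ N$ consist of the truthful plans "take $a$, then announce $a$," for $\pi_a>0$. This announcement is available after every consequence that $a$ can produce. The truthful plans have disjoint supports, and their rewards are

$$w_a=q_a+\tau\log\pi_a+\tau D(P_a\Vert\pi P).$$

Monotonicity, Step 1 and Jensen's inequality give

$$V(M)\ \ge\ V(S)=\tau\log\sum_a\pi_a\,e^{q_a/\tau+D(P_a\Vert\pi P)}\ \ge\ \pi\cdot q+\tau I(\pi).\tag{5}$$

Hence $V\ge W_\tau$. The sum in (5) is the normalizer in the algorithm of Arimoto (1972) and Blahut (1972).

**Step 3 (Upper bound).** Fix $\nu$ of full support, and put $c=\max_a[q_a+\tau D(P_a\Vert\nu)]$. Lemma 3.2 and two applications of Jensen's inequality give

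$$\mathbb E\log K_a\le D(P_a\Vert\nu)+\mathbb E\log\Big(1+\frac{\nu(Y_a)}{P_a(Y_a)}\Big)\le D(P_a\Vert\nu)+\log2.$$

So $u_k=c+\tau\log(2/k)$ satisfies the hypothesis of the lemma. By Step 1, $V\langle u\rangle=c+\tau\log\sum_{k\le|\Omega|}2/k$. Taking the infimum over $\nu$ and using (3),

$$V(M)\le W_\tau(M)+\tau\log(2+2\log|\Omega|).\tag{6}$$

Apply (6) to $M^n$, whose consequence set is $\Omega^n$. Both $V$ and $W_\tau$ satisfy (2), so

$$nV(M)\le nW_\tau(M)+\tau\log(2+2n\log|\Omega|).$$

Dividing by $n$ and letting $n\to\infty$ proves (i).

**Step 4 (Behavior).** For $x,y>0$, let $p(x,y)$ be the probability of the first option in $\langle\tau\log x,\tau\log y\rangle$. By symmetry, $\rho$ is uniform on pure choices with equal rewards. Splitting such a choice into two groups and applying Axiom 5(a) gives $p(x,y)=x/(x+y)$ whenever $y/x$ is rational.

Grouping three options in two different ways gives $p(x,y+z)=p(x+y,z)\,p(x,y)$. Hence $p$ is nonincreasing in its second argument, and the formula extends to all $x,y$. Grouping one option against the rest now shows that $\rho_{\langle q\rangle}=\mathrm{softmax}(q/\tau)$.

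For a general menu, run Step 2 with a maximizer $\pi$. By (i), both inequalities in (5) are equalities. Equality in Jensen's inequality gives $w_a=V(M)+\tau\log\pi_a$. Viewing $S$ as a pure choice followed by one-option menus, we get $\rho_S(\omega,a)=\pi_aP_a(\omega)$.

Since $S\sim M\circ N$, Axiom 5(b) gives $\rho_{M\circ N}=\rho_S$. By 5(a), the first marginal of $\rho_{M\circ N}$ is $\rho_M$. Therefore $\rho_M=\pi P$. ∎

In the examples of Section 2, the theorem gives the values $\tau\log2$ and $p\tau\log2$, whichever way the problems are written.

Now consider a finite Markov decision process with rewards $R$, transitions $P$, and discounts $\gamma(s,a)\le\bar\gamma<1$. Read $\gamma(s,a)$ as the probability that the episode continues. Each step emits a finite-valued consequence $Y$, with law determined by $(s,a)$. It records at least whether the episode continues and, if so, the next state. Let $M_n(s)$ be the menu of all deterministic history-dependent plans for $n$ steps from $s$.

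**Corollary 3.3 (Bellman equation).** *Under Axioms 1–4, $V(M_n(s))$ converges to the unique solution of*

$$V(s)=\max_\pi\Big[\sum_a\pi_aQ(s,a)+\tau I(A;Y\mid s)\Big],\qquad Q(s,a)=R(s,a)+\gamma(s,a)\,\mathbb E[V(s')].$$

*If $\tau>0$ and $Y$ records the action, this is the soft Bellman equation with $\beta=1/\tau$. Under Axiom 5 the first-step policy then converges to $\mathrm{softmax}(\beta Q(s,\cdot))$.*

*Proof.* By (1) and Theorem 3.1, the values $V(M_n(\cdot))$ are the iterates of the displayed operator from zero. The maximum is 1-Lipschitz in $Q$ in the sup norm, so the operator is a $\bar\gamma$-contraction. If $Y$ records $A$, then $I(A;Y\mid s)=H(\pi)$. The policy claim follows from Axiom 5(a) and Theorem 3.1(ii). ∎

Both of Pitis's IIA axioms thus become conclusions when actions are recorded. Processes with two actions are included. When $Y$ records only the next state and an action-independent termination flag, we obtain the equation of Leibfried et al. (2019).

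### 3.4 Alternative axiomatizations

None of Axioms 2, 3(b) and 4 can simply be dropped.

- The valuation $\max_aq_a+\max_{a,b}\Vert P_a-P_b\Vert_1$ violates only Axiom 2.
- The valuation $\min_aq_a$ violates only Axiom 3(b).
- The valuation $\max\{q_a+D(P_a\Vert P_b):P_a\ll P_b\}$ satisfies (1), by the chain rule, and violates only Axiom 4.

One might still suspect that Axiom 2 selects Shannon information only by imitating its chain rule. To test this, call a preference **separable** if Axiom 2 holds for continuation menus that do not depend on $\omega$. This says that the ranking of two problems is unchanged when an unrelated problem comes first.

**Theorem 3.4.** *A preference is separable, satisfies Axioms 1, 3 and 4, and has $V\langle0,-B\rangle\to0$ as $B\to\infty$, if and only if it is represented by*

$$V(M)=\int W_\tau(M)\,dm(\tau)$$

*for a probability measure $m$ on $[0,\infty)$ with finite mean. The measure is unique.*

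The limit condition says that an arbitrarily bad option adds arbitrarily little. We use the channel coding theorem in the following form (Csiszár and Körner, 2011, Chapter 6). For a finite memoryless channel, an input law $\pi$ and $\delta>0$, there are codes of length $n\to\infty$ with at least $e^{n(I(\pi)-\delta)}$ codewords. Their empirical distributions tend uniformly to $\pi$, and their maximal decoding error tends to zero.

*Proof.* Mixtures inherit (2), monotonicity and convexity from $W_\tau$. They satisfy the limit condition by dominated convergence.

For the converse, separability suffices for (2). As before, it follows that $V\langle0_k\rangle=\kappa\log k$ for some $\kappa\ge0$.

**Step 1 (Merging consequences cannot help).** Given $f:\Omega\to\Omega'$, embed $\Omega$ in $\Omega'\times\mathbb Z_d$ with first coordinate $f$, where $d=|\Omega|$. Take the uniform lottery over the $d$ copies of $M$ obtained by shifting the second coordinate. By Axiom 4 it is worth at most $V(M)$. It contains the merged menu $\{(q_a,f_*P_a)\}$ followed by an independent uniform draw with no reward. By (2) and monotonicity, the merged menu is worth at most $V(M)$.

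**Step 2 (A comparison principle).** Suppose $W_\tau(N)\le W_\tau(M)$ for all $\tau\ge0$. We show that $V(N)\le V(M)$. Primes denote quantities belonging to $N$.

The points of $\mathbb R^2$ lying coordinatewise below some $(\pi\cdot q,I(\pi))$ form a closed convex set. Its support function is $W_\tau(M)$ in direction $(1,\tau)$, and $\lim_{\tau\to\infty}W_\tau(M)/\tau$ in direction $(0,1)$. It therefore contains the corresponding set for $N$.

Fix $\delta,B>0$. By compactness there are policies $\pi^1,\dots,\pi^J$ on $M$, with rewards $r_j$ and informations $i_j$, such that every policy $\pi'$ on $N$ satisfies

$$\pi'\cdot q'<r_j+\delta\quad\text{and}\quad I'(\pi')<i_j+\delta\quad\text{for some }j.\tag{7}$$

Let $G_n$ be the pure choice with a block of $\lceil e^{ni_j}\rceil$ options of reward $nr_j$ for each $j$. Choose an integer $\ell$ with $2^\ell>\max(|\Omega|,|\Omega'|)$, and put

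$$C_n=\langle0_{\lceil e^{2\delta n}\rceil}\rangle\circ\langle0,-B\rangle^{\ell n}.$$

This pure choice has at least $e^{2\delta n}$ *free* options of reward zero. It also has at least $2^{\ell n}-1$ *costly* options, each of reward at least $-B\ell n$. By (2),

$$V(C_n)=n\eta+O(1),\qquad\eta=2\delta\kappa+\ell\,V\langle0,-B\rangle.$$

*Comparing $G_n$ with $M^n$.* For each $j$, take a code for the channel $a\mapsto P_a$ and input law $\pi^j$. Assign each option $g$ in block $j$ a distinct pair consisting of a codeword and a free option, using disjoint sets of free options for different blocks. This needs at most $J\lceil2e^{\delta n}\rceil$ free options. Also give each $g$ its own costly option. Since $i_j\le\log|\Omega|$, both assignments are possible for large $n$.

Associate with $g$ the following plan in $M^n\circ C_n$. Play its codeword. If decoder $j$ recovers the codeword from the consequences, take the free option, and otherwise take the costly one. The final consequence always identifies $g$, and the expected reward is $nr_j-o(n)$ uniformly in $g$. Step 1 gives

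$$V(G_n)\le nV(M)+n\eta+o(n).\tag{8}$$

*Comparing $N^n$ with $G_n$.* Let $\nu$ on $(\Omega')^n$ first choose an empirical distribution uniformly and then choose uniformly among sequences having it. A sequence $y$ with empirical distribution $\hat p$ satisfies $-\log\nu(y)\le nH(\hat p)+O(\log n)$.

Fix a plan $\sigma$ in $N^n$, with consequence $Y\sim P_\sigma$. The frequencies $\hat\pi$ of the options it uses are a function of $Y$, and its reward is $q_\sigma=n\,\mathbb E[\hat\pi\cdot q']$. For each $(a,\omega)$, the count of $(a,\omega)$ minus $P'_a(\omega)$ times the count of $a$ is a martingale with increments bounded by 1. So the joint frequencies are $\hat\pi_aP'_a(\omega)+o(1)$ in probability, uniformly in $\sigma$. It follows that, with probability tending to one uniformly,

$$P_\sigma(Y)/\nu(Y)\le e^{n(I'(\hat\pi)+\delta/2)}.$$

By Lemma 3.2 and Markov's inequality, $K_\sigma\le e^{n(I'(\hat\pi)+\delta)}$ with probability tending to one uniformly.

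Let $u_1\ge u_2\ge\cdots$ be the rewards of the pure choice $(G_n\circ C_n)+n\delta$. There are at least $|\Omega'|^n$ of them, all of size $O(n)$. For each $j$, at least $e^{n(i_j+2\delta)}$ of them are at least $n(r_j+\delta)$. By (7), $u_{K_\sigma}\ge n\hat\pi\cdot q'$ with probability tending to one. Hence $\mathbb E\,u_{K_\sigma}\ge q_\sigma-o(n)$ uniformly. Lemma 3.2, applied to the first $|\Omega'|^n$ rewards raised by $o(n)$, gives

$$nV(N)\le V(G_n)+n(\eta+\delta)+o(n).\tag{9}$$

Together, (8) and (9) give $V(N)\le V(M)+2\eta+\delta$. Let $\delta\to0$ and $B\to\infty$.

**Step 3 (Integral representation).** We follow the extension method of Mu et al. (2024). The function $\phi_M(\tau)=W_\tau(M)/(1+\tau)$ extends continuously to $[0,\infty]$, and $\phi_{M\circ N}=\phi_M+\phi_N$. Let $E$ consist of all functions $(\phi_M-\phi_N)/k$ with $k$ a positive integer. By Step 2 and (2), assigning such a function the number $(V(M)-V(N))/k$ defines a positive $\mathbb Q$-linear functional $\Lambda$ on $E$.

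The space $E$ contains $\phi_{\langle1,1\rangle}\ge\log2$. Hence $\bar\Lambda(f)=\inf\{\Lambda(g):g\in E,\ g\ge f\}$ is finite, Lipschitz and sublinear on $C[0,\infty]$. By Hahn–Banach, some linear functional lies below $\bar\Lambda$. Any such functional is positive and extends $\Lambda$. The Riesz theorem gives a finite measure $\zeta$ with $V(M)=\int\phi_M\,d\zeta$.

Since $V\langle0,-B\rangle\ge\zeta(\{\infty\})\log2$, there is no mass at infinity. Set $dm=d\zeta/(1+\tau)$. This measure has finite mean, and its total mass is $V\langle1\rangle=1$.

For uniqueness, fix $t\ge0$ and take a pure choice with one reward $0$ and $\lceil e^n\rceil$ rewards $-nt$. Its value divided by $n$ tends to $\int(\tau-t)^+dm(\tau)$. These integrals determine $m$. ∎

## 4 Consequences for Reinforcement Learning

### 4.1 When softmax is correct

**Proposition 4.1.** *Fix $\tau,\beta>0$ and laws $P_1,\dots,P_k$, with $k\ge2$. The policy $\mathrm{softmax}(\beta q)$ is a maximizer for every $q\in\mathbb R^k$ if and only if both of the following hold:*

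- *Each consequence is either equally likely under all actions or possible under exactly one.*
- *Consequences of the second kind have total probability $\theta=1/(\beta\tau)$ under each action.*

*Proof.* Under these conditions $I(\pi)=\theta H(\pi)$, which gives sufficiency.

For necessity, discard null consequences. Take $x\in(0,\infty)^k$, $q=\beta^{-1}\log x$ and $L_\omega(x)=\sum_ax_aP_a(\omega)$. The optimality condition gives, for $a\ne b$,

$$\theta\log(x_a/x_b)=\sum_\omega\big(P_a(\omega)-P_b(\omega)\big)\log L_\omega(x)+\text{const}.$$

Logarithms of pairwise nonproportional linear forms are linearly independent modulo constants, because their derivatives along a generic line have distinct poles. Within a class of proportional $L_\omega$, the coefficients $P_a(\omega)-P_b(\omega)$ share a sign. So $P_a(\omega)=P_b(\omega)$ unless $L_\omega$ is a multiple of $x_a$ or $x_b$. Varying $a,b$ gives the first condition. The coefficient of $\log x_a$ gives the second. ∎

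**Example: nested logit.** Partition the actions into nests. Let the consequence always reveal the nest, and reveal the action within nest $j$ with probability $\theta_j>0$. Then $I(\pi)=H(\text{nest})+\sum_j\pi(j)\,\theta_jH(A\mid j)$, so

$$V=\tau\log\sum_j\Big(\sum_{a\in j}e^{q_a/(\theta_j\tau)}\Big)^{\theta_j}.$$

This is the model of McFadden (1978), which Pitis recommends for the duplicates problem of Debreu (1960). Here it follows from the same axioms as softmax. Ten paraphrases competing with one equally good distinct response receive total probability $10^\theta/(10^\theta+1)$. This runs from $1/2$ when wording never matters to $10/11$ when it always does.

### 4.2 Continuous actions and consequences

Enlarge the domain to all menus, finite or not, on measurable spaces, with bounded rewards and uniformly bounded densities relative to some probability measure. Impose Axioms 1, 3 and 4, and impose Axiom 2 only when the first stage is a finite menu on a finite set. Define $W_\tau$ by a supremum over finitely supported policies.

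**Proposition 4.2.** *We have $V(M)=W_\tau(M)$ for every menu whose densities $p_a$ are uniformly bounded away from zero and whose options are totally bounded in the norm $|q|+\Vert p\Vert_\infty$.*

This covers compact action and consequence spaces with continuous rewards and a positive, jointly continuous density. No reference measure on actions is needed.

*Proof.* Choose $B>1$ with $|q_a|\le B$ and $1/B\le p_a\le B$. For $0<\eta<1/B$, there is a finite menu $M'$ within Hausdorff distance less than $\eta$ of $M$ that obeys the same bounds and whose densities are constant on the cells of a finite partition. It is a copy of a finite menu on the cells followed by one-option menus. Hence $V(M')=W_\tau(M')$.

Let $L$ contain all options with $|q|\le2B$ and density at most $2B$, and put $\lambda=B\eta$. If $x\in M$ and $x'\in M'$ are within $\eta$, then $x'+(x-x')/\lambda\in L$. Thus $M\subseteq(1-\lambda)M'+\lambda L$, and the same holds with $M$ and $M'$ exchanged.

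Shifting menus to value zero in Axiom 4 shows that $V$ is convex under lotteries. Therefore $|V(M)-V(M')|\le\lambda(V(L)+B)$. The same argument applies to $W_\tau$, which is finite on $L$. Let $\eta\to0$. ∎

### 4.3 Approximate consistency

**Proposition 4.3.** *Let a real-valued $V$ on finite menus assign each one-option menu its reward and satisfy Axioms 3 and 4. Suppose the two sides of (1) always differ by at most $\varepsilon$. Then there is a single $\tau\ge0$ with $|V(M)-W_\tau(M)|\le15\varepsilon$ for every menu $M$.*

*Proof.* We track errors through Theorem 3.1. The two identities in (2) hold to within $\varepsilon$ and $2\varepsilon$. By subadditivity of $h(2^n)+2\varepsilon$, the ratio $h(2^n)/n$ has a limit $\tau\log2$. Monotonicity gives $h(k^n)/n\to\tau\log k$, and so $|h(k)-\tau\log k|\le2\varepsilon$.

The grouping argument values the pure choice with rewards $c+h(k_a)$ at $c+\tau\log\sum_ak_a$ to within $4\varepsilon$. Replacing $c$ by $c\pm2\varepsilon$ and using monotonicity gives (4) to within $6\varepsilon$. For disjoint supports the error is at most $7\varepsilon$. If $\tau=0$, pure choices are within $3\varepsilon$ of their maximum, and $V\ge W_0$ exactly.

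In Step 2, $V(N_\omega)\le6\varepsilon$, so $V(M\circ N)\le V(M)+8\varepsilon$. Thus $V(M)\ge W_\tau(M)-15\varepsilon$. In Step 3, (6) holds with an extra $6\varepsilon$, and $V(M^n)\ge nV(M)-2n\varepsilon$. Thus $V(M)\le W_\tau(M)+2\varepsilon$. ∎

## 5 Discussion

### 5.1 Foundations in other fields

| Work | Starting point | Conclusion |
|---|---|---|
| Fudenberg and Strzalecki (2015) | IIA and recursivity | Dynamic logit with choice aversion |
| Pitis (2026) | Policy IIA and Value IIA | Soft Bellman equation |
| Ahn et al. (2018) | Partial path independence | Luce rule |
| Sandomirskiy et al. (2026) | Separable choice probabilities | Random coefficients logit |
| Mu et al. (2024) | Monotone additive values of lotteries | Mixtures of exponential certainty equivalents |
| Rommeswinkel (2021) | Preferences over games with given play | Expected value plus mutual information |
| Leibfried et al. (2019) | Reward plus empowerment, postulated | Bellman equation and algorithms |
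| **Theorem 3.1** | **Consistent preferences over menus** | **Objective, maximization and behavior** |

Rommeswinkel (2021) is the closest axiomatic predecessor. There the distribution of play is part of the object being ranked. Our menus carry no such distribution, so the policy and the maximization over it must be derived along with the objective. Our two-sided bound also has an information-theoretic ancestor in the reverse Shannon theorem (Bennett et al., 2002), by which noisy and noiseless channels of equal capacity asymptotically simulate each other given shared randomness. Because we assume no continuity, our comparisons must reproduce consequence laws exactly and place all error in the rewards.

### 5.2 Normative assessment

**What the designer chooses.** Many convex regularizers give well-posed Bellman equations (Geist et al., 2019). Under Axioms 1–4, only two design decisions remain: which distinctions count as consequences, and the price $\tau$ of one nat of control over them. The ordinary entropy bonus amounts to counting the action's name as a consequence.

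**What is given up.** The resulting behavior is not a random utility model. Take $\tau=1$ and the options $a=(-\log2,\delta_1)$, $b=(0,\tfrac12\delta_1+\tfrac12\delta_2)$ and $c=(0,\delta_2)$. The optimality condition gives $\pi_a=0$ in $\{a,b\}$ and $\pi_a=1/3$ in $\{a,b,c\}$. Under random utility, adding an option never raises the probability of another. So the Gumbel-noise and option-premium accounts of softmax agree on distinguishable actions but cannot agree in general.

### 5.3 Limitations and open questions

**Scope of the axioms.** Our axioms act on a larger domain than Pitis's and are not logically weaker than his. In particular, the agent must care only about the rewards and consequence laws of its plans, and not about how a problem is divided into stages. The axioms permit $\tau=0$ and do not fix its value.

**Discounting.** We treat discounts as survival probabilities. Pure time preference and discounts above one would require dated consequences.

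**Behavior under separability.** Theorem 3.4 concerns values only. We do not know the weakest behavioral axiom that yields the corresponding mixture of policies.

### 5.4 Conclusion

An agent that values choice, and satisfies Axioms 1–4, must price choice by the information its decisions carry about their consequences. Softmax, the entropy bonus and both IIA axioms follow when consequences identify decisions. When they do not, the same axioms determine the replacement.
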